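# Sharp dimension-free convergence bounds for the PGM on zero-norm regularized quadratic optimization with sphere constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal gradient method (PGM) for minimizing $x^{\mathbb T}Ax+\nu\|x\|_0$ over the unit sphere, with a constant proximal parameter $\tau$ such that $B=\tau I-2A$ is positive definite. Wu, Pan and Bi proved that its iterates have finite length and converge linearly, with unspecified constants. Let $\chi$ be the condition number of $B$ and let $\kappa=\max\{1,\|B\|/\nu\}$. We prove that the length is at most $15\chi\kappa^{3/2}$ and that only $O(\chi\kappa(1+\sqrt{\log\kappa}/\varepsilon))$ steps are longer than $\varepsilon$, whatever the dimension, the eigenvalue gaps and the starting point. We then construct sparse PCA instances of dimension $O(\kappa)$ on which the length is of order $\kappa^{3/2}$. They also show that, for bounded $\chi$ and sufficiently small $\varepsilon$, the iteration bound for this method is tight up to the factor $\sqrt{\log\kappa}$.

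**Keywords:** PGM; zero-norm; sphere constraint; path length; iteration complexity

## 1 Introduction

Write $\mathbb S^p$ for the real symmetric $p\times p$ matrices, $\mathcal S$ for the unit sphere of $\mathbb R^p$, and $\delta_{\mathcal S}$ for its indicator function. For $0\ne A\in\mathbb S^p$ and $\nu>0$, consider the problem

$$\min_{x\in\mathbb R^p}\Big\{\Phi_\nu(x):=x^{\mathbb T}Ax+\nu\|x\|_0+\delta_{\mathcal S}(x)\Big\},\tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. Sparse principal component analysis (PCA) is the case $A\preceq0$. Starting from $x^0\in\mathcal S$, the PGM for (1) selects

$$x^{k+1}\in\mathop{\arg\min}_{x\in\mathcal S}\Big\{2\langle Ax^k,x-x^k\rangle+\frac\tau2\|x-x^k\|^2+\nu\|x\|_0\Big\}.\tag{2}$$

Wu, Pan and Bi [11] showed that $\Phi_\nu$ has the Kurdyka-Łojasiewicz (KL) property of exponent $1/2$. For $\tau=2\gamma\|A\|$ with $\gamma>1$, they deduced that $\{x^k\}$ has finite length, converges to a critical point $x^*$, and satisfies $\|x^k-x^*\|\le c_1\varrho^k$ for some $c_1>0$ and $\varrho<1$ [11, Theorem 4.1]. These constants depend on the run, so the theorem does not say how far the method travels or when it can be stopped.

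Later work has enlarged the class of functions with a known KL exponent, to other zero-norm composite functions [12] and to piecewise linear-quadratic functions on the sphere [2]. The resulting rates are again asymptotic. For thresholded power methods in the style of [4], Solari [10] obtained support identification and local rates under a strict threshold margin. The guarantee of Yuan and Zhang [13] for the truncated power method needs a spectral gap and a good starting point. Without such hypotheses, the only dimension-free complexity estimate for (2) known to us is the $O(\varepsilon^{-2})$ bound given by sufficient decrease.

Our contribution is to strengthen all three conclusions of [11, Theorem 4.1], for the same algorithm and with no extra assumption on the data in the quantitative bounds. Throughout, we require only $\tau>2\lambda_{\max}(A)$ and put

$$B:=\tau I-2A,\quad a:=\lambda_{\min}(B),\quad b:=\lambda_{\max}(B),\quad\chi:=b/a,\quad\kappa:=\max\{1,b/\nu\}.\tag{3}$$

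If $\tau=2\gamma\|A\|$, then $b\le2(\gamma+1)\|A\|$ and $\chi\le\frac{\gamma+1}{\gamma-1}$. If moreover $A\preceq0$, then $\chi<2$.

Theorem 4.1 bounds the length by $15\chi\kappa^{3/2}$. It also gives a gap-free $O(1/\varepsilon)$ iteration bound and a gap-dependent $O(\log(1/\varepsilon))$ bound, both explicit and uniform in $x^0$. For $\tau=2\gamma\|A\|$, each fixed $x^0$ and almost every $A$, it shows that the limit is a strict local minimizer. Theorem 5.1 proves that the exponent $3/2$ is optimal for every $\gamma>1$, and that the gap-free iteration bound is tight up to $\sqrt{\log\kappa}$ when $\varepsilon$ is sufficiently small.

Several ingredients have earlier sources. Blumensath and Davies [1] used a lower bound on nonzero entries to stabilize the support of hard thresholding, and Lu [8] used it to count support changes for convex losses. Lemma 4.1 adapts this argument. The reformulation in Section 2.2 is in the spirit of [4, 9]. Gap-free eigenvalue estimates for the power method go back to [5]. Gupta, Balakrishnan and Ramdas [3] bounded gradient paths of convex quadratics coordinate by coordinate, and used geometrically separated time scales for their lower bound. We use both devices. The new points are to control a power trajectory through the overlap of its endpoints, which thresholding keeps away from zero, and to build an instance that repeats a long trajectory order $\kappa$ times.

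## 2 Notations and preliminaries

Vector norms are Euclidean and matrix norms are spectral, unless indicated otherwise. For an index set $J$, we write $x_J$ and $B_{JJ}$ for the corresponding subvector and principal submatrix, and $\Pi_J$ for the projection that sets the entries outside $J$ to zero. A *PGM sequence* is any sequence satisfying (2), with ties broken arbitrarily. For such a sequence, let

$$\Delta_k:=\|x^{k+1}-x^k\|\quad\text{and}\quad N(\varepsilon):=\#\{k\ge0\mid\Delta_k>\varepsilon\}.$$

### 2.1 Critical points

By [11, Lemmas 2.1-2.2 and equation (6)], the limiting subdifferential of $\Phi_\nu$ at a point $x\in\mathcal S$ with support $J$ is

$$\partial\Phi_\nu(x)=2Ax+\mathbb Rx+\{v\mid v_J=0\}.\tag{4}$$

Thus $x$ is critical, that is, $0\in\partial\Phi_\nu(x)$, exactly when $x_J$ is an eigenvector of $B_{JJ}$.

### 2.2 Solutions of the subproblem

On $\mathcal S$ we have $\Phi_\nu(x)=\frac\tau2-\frac12x^{\mathbb T}Bx+\nu\|x\|_0$, and (2) is equivalent to

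$$x^{k+1}\in\mathop{\arg\max}_{x\in\mathcal S}\big\{\langle Bx^k,x\rangle-\nu\|x\|_0\big\}.\tag{5}$$

The next lemma is a convenient form of [11, Proposition 4.1].

**Lemma 2.1** *Let $z=Bx^k$ and $J=\mathrm{supp}(x^{k+1})$. Then $J$ maximizes $\|z_I\|-\nu|I|$ over all nonempty index sets $I$, and $x^{k+1}_J=z_J/\|z_J\|$.*

**Proof:** For every nonempty $I$, some unit vector supported in $I$ has value at least $\|z_I\|-\nu|I|$ in (5). The value of $x^{k+1}$ is at most $\|z_J\|-\nu|J|$. Hence $J$ is a maximizer and $\langle z,x^{k+1}\rangle=\|z_J\|$. Comparison with singletons gives $\|z_J\|\ge\|z\|_\infty>0$, and the formula follows. □

By (4) and Lemma 2.1, $B(x^k-x^{k+1})\in\partial\Phi_\nu(x^{k+1})$. So $\mathrm{dist}(0,\partial\Phi_\nu(x^{k+1}))\le b\varepsilon$ for all but at most $N(\varepsilon)$ indices $k$.

## 3 Trajectories of the power method

While the support is fixed, (5) is a power iteration. In this section we estimate such an iteration from its two endpoints.

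Let $C\in\mathbb S^s$ be positive definite, let $y^0$ be a unit vector, and put $y^t=C^ty^0/\|C^ty^0\|$ for real $t\ge0$. Let $\lambda_1>\lambda_2>\cdots$ be the distinct eigenvalues on whose eigenspaces $y^0$ has a nonzero projection, and let $v_j$ be the normalized projections. Then

$$y^t=\sum_j\sqrt{\pi_j(t)}\,v_j,\qquad\pi_j(t)=\pi_j(0)\lambda_j^{2t}e^{-\Lambda(t)},\qquad\Lambda(t):=\log\sum_j\pi_j(0)\lambda_j^{2t}.\tag{6}$$

Here $\sum_j\pi_j(t)=1$, and $\Lambda$ is convex with $\Lambda(0)=0$. Fix an integer $n\ge1$ and define

$$D:=-\log\langle y^0,y^n\rangle,\qquad G(t):=\tfrac tn\Lambda(n)-\Lambda(t),\qquad\omega_j:=2\log\lambda_j-\tfrac1n\Lambda(n).$$

**Lemma 3.1** *The function $G$ is concave, $G(0)=G(n)=0$, and $0\le G\le2D$ on $[0,n]$. Moreover, $\pi_j(t)=\pi_j(0)e^{\omega_jt+G(t)}$, and for $t<t'$,*

$$-\log\langle y^t,y^{t'}\rangle=\frac12\int_t^{t'}\min\{r-t,t'-r\}\,\Lambda''(r)\,dr.\tag{7}$$

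**Proof:** By (6), the left side of (7) equals $\frac12(\Lambda(t)+\Lambda(t'))-\Lambda(\frac{t+t'}2)$. Integration by parts gives (7), and the same expression gives $G(n/2)=D$. The function $G$ is concave and vanishes at $0$ and $n$, so it is nonnegative on $[0,n]$. A nonnegative concave function on an interval is at most twice its value at the midpoint. The formula for $\pi_j$ restates (6). □

**Proposition 3.1** *Write $d_t=\|y^{t+1}-y^t\|$ for $t=0,\dots,n-1$, and let $\varepsilon\in(0,2]$.*

**(i)** $\sum_td_t\le2\sqrt{s(2+4D)}$.

**(ii)** *At most $2\sqrt D/\varepsilon$ of the numbers $d_t$ exceed $\varepsilon$.*

**(iii)** *If $\log(\lambda_j/\lambda_{j+1})\ge g>0$ for all $j$, then at most $2+\frac4g\big(D+\log\frac2\varepsilon\big)$ of them exceed $\varepsilon$.*

**Proof:** **(i)** Let $\overline\pi_j$ be the maximum of $\pi_j$ on $[0,n]$. Since $\log\pi_j$ is concave, $\sqrt{\pi_j}$ is unimodal and has total variation at most $2\sqrt{\overline\pi_j}$. Therefore

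$$\sum_td_t\le2\sum_j\sqrt{\overline\pi_j}\le2\Big(s\sum_j\overline\pi_j\Big)^{1/2}.$$

We have $\pi_j'=(\omega_j+G')\pi_j$. If $\omega_j\ge0$, then $\pi_j'\ge-|G'|\pi_j$, and we integrate from a maximizer of $\pi_j$ to $n$. If $\omega_j<0$, then $\pi_j'\le|G'|\pi_j$, and we integrate from $0$ to a maximizer. In both cases,

$$\overline\pi_j\le\pi_j(0)+\pi_j(n)+\int_0^n|G'(r)|\,\pi_j(r)\,dr.$$

Summing over $j$ and using Lemma 3.1 yields $\sum_j\overline\pi_j\le2+2\max_{[0,n]}G\le2+4D$.

**(ii)** Let $m_t=\min\{t,n-1-t\}$. For $r\in[t,t+1]$,

$$\min\{r,n-r\}\ge m_t+\min\{r-t,t+1-r\}\ge(2m_t+1)\min\{r-t,t+1-r\}.$$

Also $d_t^2=2-2\langle y^t,y^{t+1}\rangle\le-2\log\langle y^t,y^{t+1}\rangle$. Since $\Lambda''\ge0$, equation (7) gives

$$\sum_{t=0}^{n-1}(2m_t+1)d_t^2\le2D.$$

Each value of $m_t$ occurs at most twice, so any $N$ of the weights $2m_t+1$ have sum at least $N^2/2$. If $N$ steps exceed $\varepsilon$, then $N^2\varepsilon^2\le4D$.

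**(iii)** The numbers $\omega_j$ are at least $2g$ apart, so at most one satisfies $|\omega_j|<g$. By Lemma 3.1, for $r\in[0,n]$ we have $\pi_j(r)\le e^{2D-gr}\pi_j(0)$ if $\omega_j\le-g$, and $\pi_j(r)\le e^{2D-g(n-r)}\pi_j(n)$ if $\omega_j\ge g$. At each of the times $t$ and $t+1$, these indices therefore carry total weight at most $\mu:=2e^{2D-gm_t}$.

If $\mu<1$, the remaining index gives $\langle y^t,y^{t+1}\rangle\ge1-\mu$. This inequality is trivial if $\mu\ge1$. Hence $d_t^2\le4e^{2D-gm_t}$, and $d_t>\varepsilon$ forces $m_t<\frac2g(D+\log\frac2\varepsilon)$. Counting these $t$ proves the claim. □

## 4 Dimension-free convergence of the PGM

A *phase* of a PGM sequence is a maximal interval of indices $k\ge1$ on which $\mathrm{sign}(x^k)\in\{-1,0,1\}^p$ is constant.

**Lemma 4.1** *For $k\ge1$, every nonzero entry of $x^k$ has modulus at least $\kappa^{-1/2}$. Moreover, $\sum_{k\ge1}\Delta_k^2\le3\chi-1$, every step between two phases has $\Delta_k\ge\kappa^{-1/2}$, and there are at most $3\chi\kappa$ phases.*

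**Proof:** Let $z=Bx^{k-1}$, $J=\mathrm{supp}(x^k)$ and $i\in J$. If $|J|=1$, then $|x_i^k|=1$. Otherwise, comparing $J$ with $J\setminus\{i\}$ in Lemma 2.1 gives

$$\nu\le\|z_J\|\Big(1-\sqrt{1-(x_i^k)^2}\Big)\le b\,(x_i^k)^2.$$

This proves the first claim. It follows that $\|x^k\|_0\le\kappa$, and that any change of the sign vector forces $\Delta_k\ge\kappa^{-1/2}$.

Now put $v=x^{k+1}-x^k$. By (5), $\langle Bx^k,v\rangle\ge\nu(\|x^{k+1}\|_0-\|x^k\|_0)$. Hence

$$\Phi_\nu(x^k)-\Phi_\nu(x^{k+1})\ge\tfrac12v^{\mathbb T}Bv\ge\tfrac a2\Delta_k^2.$$

Since $\Phi_\nu(x^1)-\inf\Phi_\nu\le\frac{b-a}2+\nu(\kappa-1)\le\frac{3b-a}2$, summation gives the bound on $\sum_{k\ge1}\Delta_k^2$. The number of phases is thus at most $1+(3\chi-1)\kappa\le3\chi\kappa$. □

**Lemma 4.2** *Consider a phase with support $J$ and $s=|J|$. Its iterates, restricted to $J$, are power iterates of $B_{JJ}$, and any two of them have inner product at least $s/\kappa$. The steps inside the phase have total length at most $3.2\sqrt\kappa$.*

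**Proof:** The first claim follows from Lemma 2.1. Two iterates in the phase have the same signs, so by Lemma 4.1 each index in $J$ contributes at least $1/\kappa$ to their inner product. Proposition 3.1 therefore applies to every finite part of the phase with $D\le\log(\kappa/s)$. The maximum of $r(2-4\log r)$ on $(0,1]$ is $4e^{-1/2}$. Taking $r=s/\kappa$, we find that the length is at most $4e^{-1/4}\sqrt\kappa<3.2\sqrt\kappa$. □

Let $g>0$ be any number such that $|\log\lambda-\log\lambda'|\ge g$ whenever $\lambda\ne\lambda'$ are eigenvalues of the same matrix $B_{JJ}$ with $|J|\le\kappa$. Such a number always exists, and multiple eigenvalues are allowed. We can now state the main result.

**Theorem 4.1** *Let $\tau>2\lambda_{\max}(A)$ and let $\{x^k\}$ be any PGM sequence.*

**(i)** *The length of the sequence satisfies*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le15\,\chi\,\kappa^{3/2}.$$

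**(ii)** *For every $\varepsilon\in(0,2]$,*
$$N(\varepsilon)\le3\chi\kappa\Big(3+\min\Big\{\frac{2\sqrt{\log\kappa}}\varepsilon,\ \frac4g\log\frac{2\kappa}\varepsilon\Big\}\Big).$$

**(iii)** *The sequence converges to a critical point $x^*$. Let $k_0$ be the first index of the last phase. Either $x^k=x^*$ for all $k\ge k_0$, or there is $\varrho\in(0,e^{-g}]$ such that*
$$\|x^k-x^*\|\le\kappa\varrho^{k-k_0}\ \ (k\ge k_0)\quad\text{and}\quad\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=\varrho.$$

**(iv)** *Fix $x^0\in\mathcal S$ and $\gamma>1$, and take $\tau=2\gamma\|A\|$. For all $A$ outside a Lebesgue null subset of $\mathbb S^p$, the limit $x^*$ is a strict local minimizer of $\Phi_\nu$, for every $\nu>0$ and every way of breaking ties.*

**Proof:** **(i)** We have $\Delta_0\le2$. By Lemma 4.1, a step between phases satisfies $\Delta_k\le\sqrt\kappa\Delta_k^2$, so these steps contribute at most $3\chi\sqrt\kappa$. By Lemma 4.2, the other steps contribute at most $9.6\chi\kappa^{3/2}$. Since $\chi,\kappa\ge1$, the bound follows.

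**(ii)** At most $3\chi\kappa$ steps, including the first, do not lie inside a phase. To each phase, or each finite part of the last one, apply Proposition 3.1(ii)-(iii) with $D\le\log\kappa$. Then sum over the phases.

**(iii)** Let $J$ be the support in the last phase, and use (6) with $C=B_{JJ}$ and $y^0=x_J^{k_0}$. Then $y^t\to v_1=:x_J^*$. By Lemma 4.1 the limit has support $J$, so it is critical by (4). If only $\lambda_1$ occurs in (6), the phase is constant.

Otherwise, put $\varrho=\lambda_2/\lambda_1\le e^{-g}$. The angle $\phi_t$ between $y^t$ and $v_1$ satisfies

$$\tan^2\phi_t=\sum_{j\ge2}\frac{\pi_j(0)}{\pi_1(0)}\Big(\frac{\lambda_j}{\lambda_1}\Big)^{2t}.$$

Lemma 4.2 gives $\cos\phi_0\ge1/\kappa$. Hence $\|y^t-v_1\|\le\tan\phi_t\le\kappa\varrho^t$. Finally, $\|y^t-v_1\|/\tan\phi_t\to1$ and $\tan\phi_{t+1}/\tan\phi_t\to\varrho$.

**(iv)** The vector $x^{k_0}$ is a positive multiple of $\Pi_{J_{k_0}}B\cdots\Pi_{J_1}Bx^0$, where $J_k=\mathrm{supp}(x^k)$. There are countably many finite sequences of supports. By Lemma 1 in Appendix A, for all $B$ outside one null set, the number $\lambda_1$ in part (iii) is the largest eigenvalue of $B_{JJ}$ and is simple. Then $x^*$ is a strict local minimizer among unit vectors with support $J$. Every other nearby unit vector has a larger support and pays an extra penalty of at least $\nu$. So $x^*$ is a strict local minimizer of $\Phi_\nu$.

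To pass from $B$ to $A$, write $A=A_0+tI$ with $\mathrm{tr}A_0=0$. Then $B=-2A_0+(2\gamma\|A_0+tI\|-2t)I$. For fixed $A_0$, the last coefficient is piecewise affine in $t$ with the nonzero slopes $\pm2\gamma-2$. By Fubini's theorem, the preimage of a null set under $A\mapsto B$ is null. □

**Remark 4.1** **(i)** Part (ii) gives a linear rate that is uniform in $x^0$: for every integer $K\ge0$,
$$\min_{0\le k\le K}\Delta_k\le2\kappa\exp\Big(-\frac g4\Big(\frac K{3\chi\kappa}-3\Big)\Big).$$
Its gap-free half improves the bound $N(\varepsilon)\le1+3\chi/\varepsilon^2$ from Lemma 4.1 once $\varepsilon$ is small compared with $1/(\kappa\sqrt{1+\log\kappa})$.

**(ii)** An estimate $\|x^k-x^*\|\le c_1\varrho^k$ cannot be uniform in $x^0$. Take $x^{\mathbb T}Ax=2x_1x_2$ on $\mathbb R^2$, $\tau=4$ and $\nu=1/2$. The iteration is continuous near its fixed point $\overline x=(1,1)/\sqrt2$, which is an isolated critical point and a strict local maximizer on $\mathcal S$. Runs starting close to $\overline x$ stay near it arbitrarily long and then converge to another critical point.

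**(iii)** The saddle avoidance theory of [6] concerns smooth iteration maps with invertible Jacobians. It does not cover part (iv), because the map (2) is in general discontinuous and many-to-one.

## 5 Sharpness of the bounds

The proof of Theorem 4.1(i) multiplies $O(\kappa)$ phases by a length $O(\sqrt\kappa)$ per phase. We show that both factors can occur in one run. The instance consists of $n$ switches, each with a timer coordinate. When a timer falls to the threshold, its switch flips. The flip changes the targets of all later timers, which move to their new targets one at a time before the next switch flips.

### 5.1 The instances

Fix $\gamma>1$ and put $h=1/(\gamma+1)$. Choose an integer $\ell\ge4$ with $4\ell^{-2}\le h$, and set

$$M=\ell^6,\qquad\alpha=\ell^{-8},\qquad\theta=M(1+\alpha/2)-1.$$

Then $\alpha M=\ell^{-2}$ and $M-1<\theta<M$. Let $\xi>0$ be a sufficiently small constant depending only on $\ell$. For large $\kappa$, put $\delta=\sqrt{2/\kappa}$ and $n=\lfloor\xi^2\kappa/2\rfloor$, so that $\xi^2/2\le n\delta^2\le\xi^2$. Fix weights $1\le\sigma_1\le\cdots\le\sigma_n$. The parameter $\eta>0$ is chosen last.

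In this section, constants in $O(\cdot)$ depend only on $\ell$. All statements hold for every sufficiently small $\eta$, and $o(1)$ refers to $\eta\to0$ with the other parameters fixed.

Let $p=n(M+2)+2$. A vector $w\in\mathbb R^p$ consists of a first entry $u$, then $n$ blocks, and a last entry $w_p$. Block $i$ contains $M$ entries with mean $\delta r_i$, followed by two entries $\delta t_i$ and $\delta q_i$. We call $r_i,t_i,q_i$ the *block variables*. Put $T_i=6+(-1)^i$ for $i\ge-1$. Let $T_{l,i}=T_i$ for $0\le i\le l-2$, and $T_{l,l-1}=0$. Define the linear forms

$$e_i=Mr_i-t_i+\ell^3q_i-\theta u,\qquad f_l=t_l-T_{l,0}u-\frac{\ell^3}\theta\sum_{i=1}^{l-1}(T_{l,i}-T_{l,i-1})q_i,$$

and the positive semidefinite matrix $H=H_0+\eta H_1$ by

$$w^{\mathbb T}H_0w=\alpha\delta^2\sum_{i=1}^ne_i^2+hw_p^2,\qquad w^{\mathbb T}H_1w=\Big(1+\frac1M\Big)\delta^2\sum_{l=1}^n\sigma_lf_l^2.$$

The Gram matrix of the forms $\delta e_i$ is $(2M+1)I+\theta^2\delta^2\mathbf 1\mathbf 1^{\mathbb T}$. So the leading block of $H$ of order $p-1$ has norm at most $\alpha(2M+1+\theta^2\xi^2)+o(1)\le h$. Hence $\|H\|=h$. Also $H$ is singular, since its rank is at most $2n+1$. Take

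$$A=\tfrac12(H-hI)\preceq0,\qquad\tau=2\gamma\|A\|=\gamma h,\qquad\nu=\delta^2/2.$$

Then $B=I-H$ and $b=1$, and the parameter in (3) is the chosen $\kappa$.

We represent iterates by positive multiples $w$. All of them will have $w_p=0$, and in each block the first $M$ entries will be equal. For bounded $w$ of this form, passing to $Bw$ gives, up to $o(1)$, the *updated values*

$$r_i-\alpha e_i,\qquad t_i+\alpha e_i,\qquad q_i-\alpha\ell^3e_i,\qquad u+\alpha\theta\delta^2\sum_ie_i.\tag{8}$$

**Lemma 5.1** *Suppose that $u>0$ and all block variables have modulus at most $2\ell^3u$. Then the PGM step from $w/\|w\|$ keeps the first entry. For some $K=O(1)$, it keeps the entries of every block variable whose updated modulus exceeds $(1+K\xi^2)u$, and it sets to zero those whose updated modulus is below $(1-K\xi^2)u$.*

**Proof:** We have $\|w\|=(1+O(\xi^2))u$, and $z=Bw/\|w\|$ satisfies $\|z\|\le1$ and $z_1=1+O(\xi^2)$. Let $J$ be the new support. For $i\notin J$, Lemma 2.1 gives $\delta^2/2\ge\|z_{J\cup\{i\}}\|-\|z_J\|\ge z_i^2/2$, so $|z_i|\le\delta$. In particular, $1\in J$. For $i\in J\setminus\{1\}$, it gives $\delta^2/2\le\|z_J\|-\|z_{J\setminus\{i\}}\|\le z_i^2/(2z_1)$, so $|z_i|\ge\delta\sqrt{z_1}$. □

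### 5.2 Analysis of one stage

For $0\le m\le n-1$, let $J_m$ consist of the entries belonging to $u$, to $q_i$ for $i\le m$, and to $r_i,t_i$ for $i>m$. Put $\overline e_i=0$ for $i\ne m$ and, if $m\ge1$, $\overline e_m=-(1-\ell^{-2})\theta$. We say that $w$ *starts stage $m$* if its support is $J_m$ and

$$u=1,\qquad|t_l-T_{m-1}|\le1\ \ (l>m),\qquad|e_i-\overline e_i|\le\xi\ \ (1\le i\le n).\tag{9}$$

In that case $t_l\in[4,8]$ and $1\le|t_l-T_m|\le3$ for $l>m$.

**Proposition 5.1** *Let $w(0)$ start stage $m$ and put $w(j)=(\Pi_{J_m}B)^jw(0)$. Every PGM sequence from $w(0)/\|w(0)\|$ follows $w(j)/\|w(j)\|$ up to an index $j_*$ with*

$$1/9\le e^{-\sigma_{m+1}\eta j_*}\le3/10.\tag{10}$$

*For $j\le j_*$, both $u(j)$ and $\|w(j)\|$ equal $1+O(\xi)$, and*

$$t_l(j)-T_{l,m}=e^{-\sigma_l\eta j}\big(t_l(0)-T_{l,m}\big)+O(\xi)\qquad(l>m).\tag{11}$$

*If $m\le n-2$, each of the next three steps changes the support, and they lead to a positive multiple of a vector that starts stage $m+1$.*

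**Proof:** We work on $\mathbb R^{J_m}$. Let $G_0,G_1$ be the principal submatrices of $H_0,H_1$ on $J_m$, and let $P$ be the orthogonal projection onto $\ker G_0$. These operators preserve equality of the $M$ repeated entries.

**Step 1: the fast motion.** Along $\widehat w(j)=(I-G_0)^jw(0)$, formula (8) gives

$$e_i(j+1)=(1-\alpha M_i)e_i(j)-\alpha\theta^2\delta^2\sum_le_l(j),$$

where $M_i=M$ for $i\le m$ and $M_i=M+1$ otherwise. Since $n\delta^2\le\xi^2$, each step contracts $\|e\|_\infty$ by at least the factor $1-\alpha M/2$. Hence $\sum_j\|e(j)\|_\infty=O(1)$. Inserting this into the recursion and using (9), we get

$$\sum_{j\ge0}\big|e_i(j)-(1-\alpha M)^j\overline e_i\big|=O(\xi)\quad\text{for every }i.$$

By (8), $u$ and all block variables except $q_m$ move by $O(\xi)$ in total. If $m\ge1$, the variable $q_m=(\theta u+e_m)/\ell^3$ stays within $O(\xi)$ of $[\theta\ell^{-5},\theta\ell^{-3}]\subset[3,\ell^3]$. The limit of $\widehat w(j)$ is $Pw(0)$.

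**Step 2: the slow motion.** Consider $\widetilde w(s)=\exp(-sPG_1P)Pw(0)$. It stays in the space $V$ of vectors supported in $J_m$, with equal repeated entries and $e=0$. It satisfies $\langle\widetilde w',v\rangle=-v^{\mathbb T}H_1\widetilde w$ for all $v\in V$.

On $V$ we have $\ell^3q_i=\theta u$ for $i\le m$. Therefore $f_l=0$ for $l\le m$ and $f_l=t_l-T_{l,m}u$ for $l>m$. Every $w\in V$ can be written as

$$w=u\zeta+\sum_{l>m}f_l\zeta_l.$$

Here $\zeta\in V$ has $u=1$ and $t_l=T_{l,m}$ for $l>m$, so that $H\zeta=H_1\zeta=0$. The vector $\zeta_l$ has $t_l=1$, $r_l=1/M$ and no other nonzero variable. The $\zeta_l$ are mutually orthogonal, $\|\zeta_l\|^2=(1+1/M)\delta^2$, $\langle\zeta,\zeta_l\rangle=O(\delta^2)$ and $\|\zeta\|\ge1$. Testing with $v=\zeta_l$ and $v=\zeta$ gives

$$f_l'=-\sigma_lf_l+O(|u'|),\qquad|u'|\le O(\delta^2)\sum_{l>m}|f_l'|.$$

Let $U=\int_0^s|u'|$. Variation of constants in the first relation yields $f_l(s)=e^{-\sigma_ls}f_l(0)+O(U)$ and $\int_0^s\sigma_l|f_l|\le|f_l(0)|+O(U)$. Thus $\int_0^s|f_l'|=O(1+U)$. The second relation now gives $U\le O(\xi^2)(1+U)$, so $U=O(\xi^2)$ for every $s$.

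**Step 3: the support.** By Lemma 2 in Appendix B, uniformly for $0\le j\le4/\eta$,

$$w(j)=\widehat w(j)+o(1)\ \text{ if }j\le\eta^{-1/2},\qquad w(j)=\widetilde w(\eta j)+o(1)\ \text{ otherwise}.\tag{12}$$

By Steps 1-2, the estimates for $u(j)$ and $\|w(j)\|$, equation (11), and the hypothesis of Lemma 5.1 hold throughout this range. So do the following facts.

- We have $q_i\ge3-O(\xi)$ for $i\le m$, and $t_l\ge4-O(\xi)$ for $l\ge m+2$.
- For $i>m$, we have $e_i=O(\xi)$ and hence $r_i=1+\alpha/2+(t_i-1)/M+O(\xi)$.
- By (8), every block variable outside $J_m$ has updated modulus at most $\alpha\theta+O(\xi)<1/2$.

As long as the PGM has retained the support $J_m$, Lemma 5.1 and (11) give $t_{m+1}\ge(1-O(\xi^2))u$. Then the updated value of each $r_i$ with $i>m$ is at least $1+\alpha/2-O(\xi)$. By Lemma 5.1, the only possible change of support is the removal of $t_{m+1}$.

Since $T_{m+1,m}=0$ and $8e^{-3}<1/2$, equation (11) shows that this removal occurs within the range considered. Let $w(j_*)$ be the last iterate before it. Then $t_{m+1}(j_*)=1+O(\xi)$, and (10) follows from (11) and $t_{m+1}(0)\in[4,8]$. In particular $j_*>\eta^{-1/2}$, so $e(j_*)=o(1)$ by (12). Applying Lemma 5.1 again gives the sharper estimate $t_{m+1}(j_*)=(1+O(\xi^2))u(j_*)$.

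**Step 4: the flip.** Rescale $w(j_*)$ so that $u=1$. By (8) and Lemma 5.1, block $m+1$ evolves as follows, with errors $O(\xi^2)$.

| Iterate | $(r,t,q)$ | $e_{m+1}$ | Updated values | Kept |
|---|---|---|---|---|
| $j_*$ | $(1+\alpha/2,\,1,\,0)$ | $0$ | $(1+\alpha/2,\,1,\,0)$ | $r$, by Step 3 |
| $j_*+1$ | $(1+\alpha/2,\,0,\,0)$ | $1$ | $(1-\alpha/2,\,\alpha,\,-\alpha\ell^3)$ | none |
| $j_*+2$ | $(0,\,0,\,0)$ | $-\theta$ | $(\alpha\theta,\,-\alpha\theta,\,\alpha\ell^3\theta)$ | $q$ |
| $j_*+3$ | $(0,\,0,\,\alpha\ell^3\theta)$ | $-(1-\ell^{-2})\theta$ | | |

Here we used $\alpha\theta<1/16$ and $\alpha\ell^3\theta>3$. During these three steps, $u$ changes by $O(\xi^2)$. All other $e_i$ therefore remain $O(\xi^2)$, so the other blocks move by $O(\xi^2)$ and keep their supports.

For $l\ge m+2$, equations (10)-(11) and $\sigma_l\ge\sigma_{m+1}$ give $|t_l-T_m|\le9/10+O(\xi)$. For small $\xi$, this is below $1$ and the errors $O(\xi^2)$ are below $\xi$. After a final rescaling to $u=1$, condition (9) holds for stage $m+1$. □

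### 5.3 Lower bounds

**Theorem 5.1** *For every $\gamma>1$ there are $c>0$ and $\kappa_0$ such that the following assertions hold for each $\kappa\ge\kappa_0$. All instances below have $A\preceq0$, $\tau=2\gamma\|A\|$, $p\le\kappa/c$ and the prescribed value $\kappa$ in (3).*

**(i)** *There are an instance and a starting point for which every PGM sequence changes its support at least $c\kappa$ times and has length at least $c\kappa^{3/2}$.*

**(ii)** *There is $\varepsilon_0=\varepsilon_0(\gamma,\kappa)>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, some instance and starting point give $\Delta_k>\varepsilon$ for all $k\le c\kappa/\varepsilon$.*

**Proof:** Start from the normalization of the vector with $u=1$, $t_l=5$, $r_l=(5+\theta)/M$ and $q_l=0$ for all $l$. It starts stage $0$. By Proposition 5.1, the PGM passes through the stages $0,\dots,n-1$ and changes its support at least $n-1$ times. By (10), stage $m$ has $j_*\ge1/(\eta\sigma_{m+1})$.

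**(i)** Take $\sigma_l=100^l$, and put $j_l=\lceil5/(100^l\eta)\rceil$ for $1\le l\le n+1$. In stage $m$, the intervals $[j_{l+1},j_l]$ with $m+2\le l\le n$ have disjoint interiors and lie in $[0,j_*]$. By (11),

$$|t_l(j_l)-t_l(j_{l+1})|\ge e^{-1/20}-e^{-5}-O(\xi)\ge0.9.$$

Since $\|w(j)\|=1+O(\xi)$, the corresponding entry of the normalized iterate moves by at least $\delta/2$ on this interval. Summing over $l$ and $m$, the length is at least $n(n-1)\delta/4\ge c\kappa^{3/2}$.

**(ii)** Take $\sigma_l=1$ for all $l$, and consider a stage $m\le n/2-1$. We first show that $w=w(j)$ satisfies

$$w^{\mathbb T}Hw\ge\eta\xi^2/1600\qquad(j\le j_*).\tag{13}$$

If $\sum_i|e_i|\ge1$, then $w^{\mathbb T}Hw\ge\alpha\delta^2/n$, which implies (13) for small $\eta$. Otherwise, for each $l\ge m+2$,

$$f_l=t_l-T_mu-\theta^{-1}\sum_{i=1}^m(T_i-T_{i-1})e_i.$$

Equations (10)-(11) then give $|f_l|\ge1/9-O(\xi)-2/\theta\ge1/20$. There are at least $n/2$ such indices $l$, and $n\delta^2\ge\xi^2/2$. This proves (13).

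For $j<j_*$, let $x=w/\|w\|$ and $C=B_{J_mJ_m}$, so that the next iterate is $x^+=Cx/\|Cx\|$. Let $v=\zeta/\|\zeta\|$, with $\zeta$ from Step 2. Then $Cv=v$, and $\langle x,v\rangle\ge1/2$ because both unit vectors have first entry $1+O(\xi)$. From $0\prec C\preceq I$ we get $\|Cx\|^2\le1-x^{\mathbb T}Hx$. Using (13) and $\|w\|^2\le2$, we obtain

$$\|x^+-x\|\ge\langle x^+-x,v\rangle=\langle x,v\rangle\Big(\frac1{\|Cx\|}-1\Big)\ge\frac14x^{\mathbb T}Hx\ge\frac{\eta\xi^2}{12800}.$$

Choose $\eta=20000\,\varepsilon/\xi^2$, which is admissible for all small $\varepsilon$. Then these steps exceed $\varepsilon$. So do the steps between stages, which have length at least $\kappa^{-1/2}$ by Lemma 4.1. The first $\lfloor n/2\rfloor$ stages contain at least $\lfloor n/2\rfloor/\eta$ steps, and this exceeds $c\kappa/\varepsilon$ for a suitable $c$. □

## 6 Conclusions

For $\tau=2\gamma\|A\|$ with a fixed $\gamma>1$, the worst-case length of a PGM sequence over all dimensions is $\Theta(\kappa^{3/2})$. For large $\kappa$ and sufficiently small $\varepsilon$, the worst-case number of iterations needed to reach $\Delta_k\le\varepsilon$ lies between constant multiples of $\kappa/\varepsilon$ and $\kappa\sqrt{\log\kappa}/\varepsilon$. The upper bounds do not use the KL property, and the lower bounds concern the iteration (2) only. We have not determined whether the factor $\sqrt{\log\kappa}$ is necessary, nor the optimal dependence on $\chi$. It would also be of interest to find bounds of this kind under orthogonality constraints, where the smooth problem is known to have exponent $1/2$ [7].

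## Appendix A

This appendix supplies the genericity statement used in Theorem 4.1(iv).

**Lemma 1** *Fix $x^0\ne0$ and nonempty index sets $J_1,\dots,J_k$. Put $J=J_k$ and $z(B)=(\Pi_{J_k}B\cdots\Pi_{J_1}Bx^0)_J$. For almost every $B\in\mathbb S^p$, all eigenvalues of $B_{JJ}$ are simple and no eigenvector is orthogonal to $z(B)$.*

**Proof:** Consider the polynomials

$$\varphi(\lambda,B)=\det(\lambda I-B_{JJ}),\qquad\psi(\lambda,B)=z(B)^{\mathbb T}\mathrm{adj}(\lambda I-B_{JJ})\,z(B).$$

At a multiple eigenvalue, $\psi=0$. At a simple eigenvalue with unit eigenvector $v$, we have $\psi=\partial_\lambda\varphi\cdot\langle v,z(B)\rangle^2$. So it suffices to show that $\varphi(\cdot,B)$ and $\psi(\cdot,B)$ have no common root for almost every $B$.

The determinant of a generic symmetric matrix is irreducible. Hence so is $\varphi$, by a linear change of variables. Choose $\sigma\in\{-1,1\}^p$ with $\langle\sigma,x^0\rangle>0$, and take $B=\sigma\sigma^{\mathbb T}$. Then $z(B)$ is a positive multiple of $\sigma_J$, which is an eigenvector for the simple eigenvalue $|J|$. At this point $\varphi=0$ and $\psi\ne0$, so $\varphi$ does not divide $\psi$.

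By Gauss's lemma, $\varphi$ and $\psi$ are coprime as polynomials in $\lambda$ over the field of rational functions of $B$. Clearing denominators in Bézout's identity gives polynomials $U_1,U_2$ and a nonzero polynomial $R(B)$ with $U_1\varphi+U_2\psi=R$. A common root can occur only on the null set $\{R=0\}$. □

## Appendix B

The following standard separation of time scales was used in (12). We include its proof for completeness.

**Lemma 2** *Let $G_0,G_1$ be positive semidefinite with $\|G_0\|<1$, let $P$ be the orthogonal projection onto $\ker G_0$, and let $L>0$. As $\eta\downarrow0$, uniformly over the integers $0\le j\le L/\eta$,*

$$(I-G_0-\eta G_1)^j=(I-G_0)^j(I-P)+\exp(-\eta jPG_1P)P+O(\eta),$$

*where the constant depends only on $G_0$, $G_1$ and $L$.*

**Proof:** Put $Q=I-P$ and $\beta=\|(I-G_0)Q\|<1$. Let $w_j=(I-G_0-\eta G_1)^jw_0$ with $\|w_0\|=1$. For small $\eta$, we have $\|w_j\|\le1$. From $Qw_{j+1}=(I-G_0)Qw_j-\eta QG_1w_j$, it follows that

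$$\|Qw_j-(I-G_0)^jQw_0\|\le\eta\|G_1\|/(1-\beta).$$

Consequently,

$$Pw_{j+1}=(I-\eta PG_1P)Pw_j-\eta PG_1Qw_j=\exp(-\eta PG_1P)Pw_j+O(\eta^2+\eta\beta^j).$$

The exponential has norm at most one, and the errors over at most $L/\eta$ steps sum to $O(\eta)$. Adding the estimates for $Pw_j$ and $Qw_j$ proves the lemma. □
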